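# Lower Bounds for Uninformed Markov Games: The Price of Non-Stationarity and the Role of Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ episodes of a Markov game with $S$ states, $A$ learner actions and horizon $H$, in which the opponent's play is hidden. Liu, Luo, Zhang and Ratliff (2026a) introduced empirical Nash-value regret for this problem and bounded it by $\tilde O(\min\{\sqrt{SAK}+(SACK)^{1/3},\sqrt{LSAK}\})$. Here $C$ is the "variance" of the opponent's policies and $L$ counts its switches. A later algorithm attains $\tilde O(S\sqrt{AK})$ against every opponent. The best published lower bound, of order $\sqrt{SAK}$, does not depend on $C$ or $L$.

We determine the minimax regret in $S,A,K,C$ and $L$ jointly, up to logarithms and powers of $H$. It is the minimum of these two upper bounds and $\sqrt{A^HSK}$, so both $(SACK)^{1/3}$ and $\sqrt{LSAK}$ are necessary. The lower bound holds in a known game and, for $A=2$, even with the opponent's actions observed. We then show that the cube-root term depends on the adversary's choice of initial states. With $S_1$ possible initial states, regret $\tilde O(\sqrt{S_1SAK})+\mathrm{poly}\cdot(1+C/\sqrt K)$ is achievable against oblivious opponents. Thus variance starts to cost at $C\approx\sqrt K$ when initial states are unrestricted, but only at $C\approx K$ when there is just one.

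## 1 Introduction

An agent in a multi-agent system often sees the consequences of other agents' decisions without seeing the decisions. Uninformed Markov games model this situation: the learner observes states and rewards while a hidden opponent changes its policy from episode to episode. Competing with the best policy in hindsight then costs a factor exponential in the horizon (Tian et al., 2021), which has directed attention to value-based benchmarks.

Liu et al. (2026a) proposed *empirical Nash-value regret* (ENR). Its benchmark is the value of the game in which the opponent may use, at each state, only the strategies it actually played there. Their bound moves from $\sqrt{SAK}$ to $(SA)^{1/3}K^{2/3}$ as the opponent's variance $C$ and switch count $L$ grow. They asked whether the $K^{2/3}$ and $\sqrt{LK}$ rates can be improved. Liu et al. (2026b) then obtained $\tilde O(S\sqrt{AK})$ for all opponents.

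These guarantees are incomparable, because the second pays an extra $\sqrt S$. Both are consistent with a minimax regret of $\sqrt{SAK}$, in which case $C$ and $L$ would play no role. This leaves two questions.

> *1. Are $(SACK)^{1/3}$ and $\sqrt{LSAK}$ the true prices of variance and of switching?*
>
> *2. If so, which feature of the model is responsible, and how much is gained by removing it?*

**Contributions.** We answer the first question for all budgets on $C$ and $L$, and the second for variance up to nearly linear in $K$.

- We show that the minimax ENR is $\tilde\Theta(\sqrt{m^\star SAK})$, where
$$m^\star=\min\Big\{L,\ 1+\big(C^2/(SAK)\big)^{1/3},\ S,\ A^{H-1}\Big\}$$
(Theorem 3). In particular, at logarithmic horizon the worst-case rate $(SA)^{1/3}K^{2/3}$ is optimal throughout $SA\le K\le S^4A$.
- With two actions, the lower bound survives when the game is known and the opponent's actions are revealed (Corollary 4). Ordinary Nash-value regret can be made nonpositive there, so the cost comes from the empirical benchmark.
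- We prove a new upper bound for games with $S_1$ initial states (Theorem 5). When $K$ is large and $C\le K/\mathrm{poly}$, it replaces $S$ by $S_1$ in $m^\star$, and this is tight (Corollary 7). With one initial state, the regret stays at the stationary rate over this whole range.

**Related work.** The $\sqrt{SAK}$ lower bound is inherited from stationary MDPs (Domingues et al., 2021). Liu et al. (2026b) prove an $\Omega(K^{2/3})$ bound for one algorithm, epoch V-learning with a fixed parameter. Ours apply to all algorithms. Appel and Kosoy (2025) obtain a $\sqrt K$ upper bound for robust MDPs. The exponential lower bounds of Tian et al. (2021) and Schlisselberg et al. (2026) concern external regret and do not imply bounds on ENR.

Our construction concatenates the bandit instances of Auer et al. (2002) along a descending staircase of means, as Seznec et al. (2020) do for rotting bandits. Such a staircase naturally bounds *dynamic* regret. We add a network that lets one empirical value function retain the best arm of every phase. Its routing resembles that of non-blocking networks (Cantor, 1971).

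Our upper bound uses the information-theoretic method of Russo and Van Roy (2016), with minimax duality as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Testing candidate value tables through reweighted Bellman residuals appears in Liu et al. (2026b). Measuring information about single coordinates of the comparator is familiar from semi-bandits (Bubeck and Sellke, 2020).

## 2 Preliminaries

A game has $H$ steps, disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$ with $S$ states in total, and a terminal state of value zero. We write $S_1=|\mathcal S_1|$. The learner has at most $A\ge2$ actions per step, and the opponent has finitely many. Actions $(a,b)$ at state $s$ give reward $r(s,a,b)\in[0,1]$ and a next state drawn from $P(\cdot\mid s,a,b)$.

An *instance* is a game together with initial states $s_1^k$ and opponent Markov policies $\nu^k$, for $k\in[K]$, all fixed in advance. The learner knows $K$, the state sets and its own actions. In episode $k$ it sees $s_1^k$, chooses a Markov policy $\mu^k$, and observes its states, actions and rewards. Seeing $s_1^k$ first only strengthens our lower bounds. Among the upper bounds, only Theorem 5 with $S_1>1$ uses it.

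Following Liu et al. (2026a), the empirical Nash value and the regret are
$$V^*(s)=\max_{\mu}\min_{k\in[K]}\mathbb E_{a\sim\mu,\,b\sim\nu^k(s)}\big[(r+PV^*)(s,a,b)\big],\qquad \mathrm{ENR}_K=\sum_{k=1}^K\big(V^*-V^{\mu^k,\nu^k}\big)(s_1^k).$$
Here $\mu$ ranges over action distributions and $V^{\mu,\nu}$ is the expected return. Let $(\mu^*(s),\nu^*(s))$ be a saddle point of this one-step game, with $\nu^*(s)$ in the convex hull of $\nu^1(s),\dots,\nu^K(s)$. The two non-stationarity measures are
$$C=\sum_{k,h}\mathrm{TV}\big(\nu^k(s_h^k),\nu^*(s_h^k)\big),\qquad L=1+\sum_{k<K}\mathbb 1\{\nu^k\ne\nu^{k+1}\}.$$

Let $\mathfrak R(\bar C,\bar L)$ be the minimax expected ENR over instances with at most $S$ states, $L\le\bar L$, and $C\le\bar C$ on every run. Let $\mathfrak R_{S_1}(\bar C,\bar L)$ be the same quantity with at most $S_1\le S$ initial states. Throughout, $\bar L\ge1$ and $0\le\bar C\le HK$.

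**Fact 1 (Known upper bounds).** *Each of the following is achieved by some algorithm.*

*(a) With high probability,*
$$\mathrm{ENR}_K=\tilde O\big(S+\min\{\sqrt{SAK}+(SACK)^{1/3},\sqrt{LSAK}\}\big)$$
*(Liu et al., 2026a).*

*(b) With high probability, $\mathrm{ENR}_K=\tilde O(S\sqrt{AK})$ (Liu et al., 2026b).*

*(c) $\mathbb E[\mathrm{ENR}_K]\le H\sqrt{2A^HSK\log A}$.*

Part (c) is the external-regret rate of Schlisselberg et al. (2026). Appendix A gives a short proof that covers varying initial states.

**Other notations.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $H$ and $\log(SAK)$. A *pair* is a state together with a learner action.

## 3 Base Construction: Toll Network and Analysis

We want the learner to solve $m$ fresh bandit problems on the same states. The obstacle is that $V^*$ takes a minimum over all episodes. An arm therefore counts toward the benchmark only if it stays good forever, and the learner could keep using it. We leave every past winner intact and charge a small toll for joining the path that leads to it.

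The parameters are a depth $D\ge2$, a width $n\le A^{D-1}$, a number of copies $c$, a number of phases $m$, and a number $A'\in\{1,A\}$ of last-step actions. Put $W=cn$ and assume
$$nA'\ge4,\qquad m-1\le \frac{n}{2D},\qquad K\ge m^3WA'. \tag{1}$$
Set $\epsilon=\frac1{16}\sqrt{mWA'/K}$, so that $m\epsilon\le1/16$.

**Network.** The game consists of $c$ disjoint copies of the following network. Each of the $D$ steps has state set $\mathbb Z_n$. At step $h<D$, action $a\in\{0,\dots,A-1\}$ moves state $s$ to $s+aA^{h-1}$. At every step, the opponent's action is a binary vector $b$ indexed by the learner's actions, and the reward is $b_a$.

**Winning paths.** For $u\in\mathbb Z_n$ and $0\le t<n$, the *route* $(u,t)$ starts at $u$ and plays the base-$A$ digits of $t$, least significant first. It reaches $u+t$ at step $D$.

Independently in each copy, we draw state-disjoint paths $p_1,\dots,p_m$. Given $p_1,\dots,p_{i-1}$, call a route *clear* if it avoids all their states. For fixed $t$ and $h$, the state at step $h$ is a bijective function of $u$. Hence, for each $t$, at most $D(i-1)\le n/2$ starting states give a route that is not clear. Some starting state therefore has at least $n/2$ clear routes. Let $u_i$ be the smallest such state.

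The path $p_i$ is a uniformly random clear route from $u_i$, followed by a uniformly random last action. Its last pair is called the $i$-th *winner*. Given the earlier paths, it is uniform over $N\ge nA'/2\ge2$ candidates.

**Opponent.** In phase $i$, define mean rewards $g_i$ as follows.

- At a step $h<D$, set $g_i(s,a)=1-m\epsilon$ if $(s,a)$ leads into a state of some $p_j$ with $j<i$ and is not a pair of $p_j$. This is the toll. Otherwise set $g_i(s,a)=1$.
- At step $D$, the $j$-th winner has mean $\frac34-(j-1)\epsilon$ for each $j\le i$. Every other pair has mean $\frac34-i\epsilon$.

The opponent realizes these means by playing $b_a=\mathbb 1\{Z\le g_i(s,a)\}$, with $Z$ uniform on $[0,1]$.

The episodes are divided as evenly as possible into $mc$ consecutive blocks. Phase $i$ consists of one block per copy, and the episodes of that block start at the copy's $u_i$. All paths are drawn before play begins.

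### 3.1 Main Results for the Toll Network

**Lemma 2.** *Let $v_i=D-\frac14-(i-1)\epsilon$. The following hold for every learner, even one that knows the game and the parameters.*

*(i) $V^*(u_i)\ge v_i$ in every copy.*

*(ii) In each episode of phase $i$, the learner's expected return, averaged over the paths, is at most $v_i-\epsilon/4$. If $A'=1$, this remains true when the opponent's actions are observed.*

*(iii) $L\le m$ and $C\le DKm\epsilon$. If $m=1$, then $C=0$.*

The regret is thus of order $\sqrt{mWA'K}$, and the variance is at most of order $D\sqrt{m^3WA'K}$. Taking the largest $m$ that the budgets permit gives our first theorem. The arithmetic is in Appendix A.

**Theorem 3.** *Let $H\ge2$, $S\ge4H$, $K\ge SA$, and*
$$m^\star=\min\big\{\bar L,\ 1+(\bar C^2/(SAK))^{1/3},\ S,\ A^{H-1}\big\}.$$
*Then*
$$\mathfrak R(\bar C,\bar L)\ge\tfrac1{200}\sqrt{m^\star SAK/H^3},$$
*even for a known game with deterministic transitions. Together with Fact 1,*
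$$\mathfrak R(\bar C,\bar L)=\tilde\Theta\Big(\min\Big\{\sqrt{SAK}+(SA\bar CK)^{1/3},\ \sqrt{\bar LSAK},\ S\sqrt{AK},\ \sqrt{A^HSK}\Big\}\Big).$$

The bound of Liu et al. (2026a) is therefore optimal until it reaches one of the last two terms. Knowing both budgets gives nothing beyond the better of the two separate guarantees.

**Corollary 4 (Known game, observed actions).** *Let $H=1+\lceil\log_2S\rceil$, $S\ge4H$ and $K\ge S$. There is a game with at most two learner actions and four opponent actions per step with the following property. Every learner that knows the game and observes the opponent's actions has, on some instance within the budgets,*
$$\mathbb E[\mathrm{ENR}_K]=\tilde\Omega\big(\min\{\sqrt{SK}+(S\bar CK)^{1/3},\ \sqrt{\bar LSK},\ S\sqrt K\}\big).$$

For these action counts, observing the opponent gives Nash-value regret $\tilde O(\sqrt{SK})$ even in an unknown game (Tian et al., 2021). Corollary 4 thus separates the two regret notions.

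### 3.2 Proof of Lemma 2

**Bounding the benchmark.** The paths are disjoint, so no pair of $p_i$ is ever tolled. The $i$-th winner has mean $\frac34-j\epsilon\ge\frac34-(i-1)\epsilon$ in each phase $j<i$, and mean $\frac34-(i-1)\epsilon$ from phase $i$ on. Backward induction along $p_i$ proves (i).

**Bounding the learner's return.** Consider a trajectory from $u_i$ in phase $i$.

- If it ends at the $i$-th winner, its mean return is at most $v_i$.
- If it ends at the $j$-th winner with $j<i$, it entered $p_j$ from outside and paid a toll. Its mean return is at most $D-\frac14-m\epsilon\le v_i-\epsilon$.
- Otherwise its mean return is at most $v_i-\epsilon$.

It suffices to show that each episode ends at the current winner with probability at most $3/4$.

Fix a block, whose length is $T\le2K/(mc)$. Condition on the history before it and on the earlier paths of its copy. The current winner $z$ is still uniform over $N$ candidates. Let $\mathbb P_z$ be the law of the block's observations, and let $\mathbb P_0$ be the law when every candidate has mean $\frac34-i\epsilon$.

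The two environments differ only in the Bernoulli reward at $z$. Each use of $z$ contributes divergence at most $16\epsilon^2/3$, so
$$\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le16\epsilon^2T/3.$$
Let $E_z$ be the event that a given episode of the block ends at $z$. These events are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_z\mathbb P_z(E_z)\le\frac1N+\sqrt{\frac{8\epsilon^2T}{3N}}\le\frac12+\sqrt{\frac1{24}}<\frac34.$$

If $A'=1$, the opponent's last action is the reward itself, and its strategies at earlier steps do not depend on $z$. The same calculation then applies with its actions observed. This proves (ii).

**Bounding the non-stationarity.** The opponent's policy is constant within a phase. Before step $D$, each of its strategies puts mass at least $1-m\epsilon$ on the all-ones vector. At step $D$, each puts mass at least $\frac34-m\epsilon$ on the all-ones vector and at least $\frac14$ on the zero vector. Mixtures inherit these properties, so $\mathrm{TV}(\nu^k(s),\nu^*(s))\le m\epsilon$ for all $k,s$. This proves (iii). ∎

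## 4 Few Initial States: An Improved Regret Bound

The toll network uses a new initial state in every phase, and $C$ does not charge for this. One can fix the initial state by adding a step at which the opponent selects the entry point, but that can add order $K$ to $C$. We now show that no other construction avoids a nearly linear cost.

### 4.1 Main Results

**High-level ideas.** By minimax duality we may give the learner a prior over instances. It can then choose a policy whose regret is controlled by the information it gains about $(\mu^*,V^*)$. The entropy of this object grows with $S$, which accounts for the extra factor in worst-case bounds.

When the variance is small, the comparator's visitation probabilities stay close to those under $\nu^*$. Almost all the regret can then be charged to information about *one sampled pair per step and per initial state*. That has entropy only $S_1H\log(SA)$.

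The difficulty is that $C$ controls the opponent only at the states the learner visits. We handle hypotheses that escape this control by placing them in fixed sets of small posterior mass. Such sets carry little information in total.

**Theorem 5.** *There is a factor $\Gamma\ge SA$, polynomial in $S,A,H$ and $\log K$, and an algorithm such that on every instance*
$$\mathbb E[\mathrm{ENR}_K]\le O\Big(H^{5/2}\log(SA)\sqrt{S_1SAK}\Big)+\Gamma\Big(1+\frac{\mathbb E[C]}{\sqrt K}\Big).$$
*The algorithm knows neither the game nor $C$.*

The proof is in Appendix B. The next theorem shows that both the factor $S_1$ and some dependence on $C$ are needed.

**Theorem 6.** *Let $A^{H-2}\ge S\ge4H$ and $K\ge SA$.*

*(a) With $m_1=\min\{\bar L,\ 1+(\bar C^2/(SAK))^{1/3},\ S_1\}$,*
$$\mathfrak R_{S_1}(\bar C,\bar L)\ge\tfrac1{200}\sqrt{m_1SAK/H^3}.$$

*(b) If $\bar L\ge2$ and $\bar C\ge2HSA$, then*
$$\mathfrak R_1(\bar C,\bar L)=\tilde\Omega\big(\min\{\sqrt{\bar LSA\bar C},\ (SA)^{1/3}\bar C^{2/3},\ S\sqrt{A\bar C}\}\big).$$

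Fact 1(a), Theorem 5 and Theorem 6(a) give the following.

**Corollary 7.** *If $A^{H-2}\ge S\ge4H$, $K\ge\Gamma^2$ and $\bar C\le K/\Gamma$, then*
$$\mathfrak R_{S_1}(\bar C,\bar L)=\tilde\Theta\Big(\min\Big\{\sqrt{SAK}+(SA\bar CK)^{1/3},\ \sqrt{\bar LSAK},\ \sqrt{S_1SAK}\Big\}\Big).$$

For example, take $\bar C=K^{0.99}$, $\bar L=K$ and $K$ large. The minimax regret is $\tilde\Theta(S\sqrt{AK})$ with unrestricted initial states and $\tilde\Theta(\sqrt{SAK})$ with one. At $\bar C=K$, Theorem 6(b) shows that this advantage disappears.

## 5 Conclusion and Open Problems

Both non-stationarity terms of Liu et al. (2026a) are necessary in their model, up to the caps in Theorem 3. With a single initial state, the switching term remains necessary, while variance is free until it is nearly linear in $K$. Three questions remain.

- **Where exactly does variance start to cost with one initial state?** Up to logarithms and powers of $H$, Theorems 5 and 6 place the threshold between $K/\Gamma$ and $K/S$.
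- **Can Theorem 5 be made efficient?** Our proof is non-constructive. It also treats only expected regret and oblivious opponents.
- **What is the optimal power of $H$?** Our upper and lower bounds differ by polynomial factors in the horizon.

## References

- A. Appel and V. Kosoy (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- S. Bubeck, O. Dekel, T. Koren and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- S. Bubeck and M. Sellke (2020). First-order Bayesian regret analysis of Thompson sampling. *ALT*.
- D. Cantor (1971). On non-blocking switching networks. *Networks*.
- O. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
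- T. Lattimore and C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- J. Liu, H. Luo, Z. Zhang and L. Ratliff (2026a). Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
- J. Liu, H. Luo, L. Ratliff and Z. Zhang (2026b). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- O. Schlisselberg, T. Lancewicki and Y. Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- J. Seznec, P. Ménard, A. Lazaric and M. Valko (2020). A single algorithm for both restless and rested rotting bandits. *AISTATS*.
- Y. Tian, Y. Wang, T. Yu and S. Sra (2021). Online learning in unknown Markov games. *ICML*.

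## Appendix A: Lower Bounds and the Short-Horizon Upper Bound

### A.1 Choice of Parameters

**Lemma 8.** *Suppose $D\le H$, $S/(2H)\le W\le S/H$, $nA'\ge4$, $K\ge SA'$ and*
$$1\le\bar m\le\min\big\{2Hn,\ 1+(\bar C^2/(SA'K))^{1/3}\big\}.$$
*Let $m=\lceil\bar m/(4H^2)\rceil$. Then (1) holds, $m\le\bar m$, $C\le\bar C$, and*
$$\epsilon K/4\ge\tfrac1{200}\sqrt{\bar mSA'K/H^3}.$$

*Proof.* We have $m-1<\bar m/(4H^2)\le n/(2D)$. If $m=1$, then $C=0$ and $K\ge WA'$.

If $m\ge2$, then $\bar m>4H^2$, and so
$$m\le\frac{\bar m}{2H^2}\le H^{-2}\Big(\frac{\bar C^2}{SA'K}\Big)^{1/3}.$$
Hence $m^3WA'K\le\bar C^2/H^7\le K^2$. This gives (1), and also $C\le\frac D{16}\sqrt{m^3WA'K}\le\bar C$.

Finally, $\epsilon K/4=\frac1{64}\sqrt{mWA'K}$ and $mW\ge\bar mS/(8H^3)$. ∎

### A.2 Proofs of Theorem 3 and Corollary 4

Take $D=H$, $n=\min\{\lfloor S/H\rfloor,A^{H-1}\}$ and $c=\lfloor S/(nH)\rfloor$. Then $S/(2H)\le W\le S/H$ and $2Hn\ge\min\{S,A^{H-1}\}$.

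For Theorem 3, apply Lemma 8 with $A'=A$ and $\bar m=m^\star$. By Lemma 2, the expected regret averaged over the paths is at least $\epsilon K/4$. Some fixed choice of paths attains this.

For Corollary 4, take $A=2$, $A'=1$ and $\bar m=\min\{\bar L,\,S,\,1+(\bar C^2/(SK))^{1/3}\}$. Here $n=\lfloor S/H\rfloor\ge4$. ∎

### A.3 Proof of Theorem 6

Take $D=H-1$, $c=1$, $A'=A$ and $n=\lfloor S/H\rfloor-1$. Then $S/(2H)\le n\le A^{D-1}$. We put one extra step in front of the network. Both constructions below use at most $(n+1)H\le S$ states.

**(a)** Apply Lemma 8 with $\bar m=m_1$, and create $m\le S_1$ initial states. At each of them, the opponent's action names the network state to enter, and the reward is zero. At the $i$-th initial state the opponent always names $u_i$, and phase $i$ starts there. The new step adds nothing to $C$ or $L$ and gives the learner no new information. Lemma 2 proves the claim.

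**(b)** Let $K'=\lfloor\bar C/(2H)\rfloor$, so that $SA\le K'\le K/2$ and $K'\ge\bar C/(4H)$. Apply Lemma 8 with $K'$ episodes, variance budget $HK'$, and $\bar m=\min\{\bar L-1,\,S,\,(K'/(SA))^{1/3}\}$.

Create one initial state, at which the opponent has two kinds of action:

- Action $(u,i)$ gives reward $(i-1)\epsilon$ and enters the network at $u$.
- Action $\bot$ gives reward zero and enters a separate chain of $D$ states with fixed total reward $v_1-\epsilon/8$.

The opponent plays $(u_i,i)$ in phase $i$. After $K'$ episodes it plays $\bot$ and keeps its last policy inside the network. Its policy on the chain never changes.

By Lemma 2(i), each action $(u_i,i)$ has empirical value at least $v_1$. The initial state therefore has value $v_1-\epsilon/8$, and $\bot$ is its unique minimax strategy. The last $K-K'$ episodes contribute nothing to the regret or to $C$. Thus $C\le HK'\le\bar C$ and $L\le m+1\le\bar L$.

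By Lemma 2(ii), each of the first $K'$ episodes has expected return at most $v_1-\epsilon/4$. The regret is at least $\epsilon K'/8\ge\frac1{400}\sqrt{\bar mSAK'/H^3}$, as claimed. ∎

### A.4 Proof of Fact 1(c)

Run exponential weights $w$ over the at most $A^S$ deterministic policies. Write $\sigma\sim\tau$ if policy $\sigma$ agrees with the actions in trajectory $\tau$. Under $\sigma$, the probability of $\tau$ factors as $\mathbb 1\{\sigma\sim\tau\}q_k(\tau)$, where $\sum_\tau q_k(\tau)\le A^H$.

The loss estimate
$$\hat\ell(\sigma)=\Big(H-\sum_hr_h\Big)\frac{\mathbb 1\{\sigma\sim\tau\}}{w(\{\sigma':\sigma'\sim\tau\})}$$
is nonnegative and unbiased, and $\mathbb E\sum_\sigma w(\sigma)\hat\ell(\sigma)^2\le H^2A^H$. With learning rate $\eta$, the expected external regret is at most $S\log A/\eta+\eta KH^2A^H/2$.

The policy $\mu^*$ is a mixture of deterministic policies and satisfies $V^{\mu^*,\nu^k}\ge V^*$. Optimizing $\eta$ finishes the proof. ∎

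## Appendix B: Regret Bound for Few Initial States

### B.1 Reduction to a Bayesian Problem

Duplicate actions if necessary, so that each step has exactly $A$. The learner replaces every observed reward $r$ by a Bernoulli($r$) bit, which changes no value.

A *model* $M$ assigns to each pair $x=(s,a)$ a distribution $M(x)$ over at most $2S$ outcomes $o=(r,s')$. Let $M_k$ and $M^*$ be the models induced by $\nu^k$ and $\nu^*$. Write $d^\pi_M(x)$ and $d^\pi_M(s)$ for visitation probabilities. Define
$$\Delta_V(x,o)=r+V(s')-V(s).$$
Every table $V$ below lies in $[0,H-h+1]$ at step $h$, so $|\Delta_V|\le H$.

We use a standard coupling bound. The trajectory laws of $\pi$ in $M$ and in $M'$ are within total variation $\sum_xd^\pi_M(x)\mathrm{TV}(M(x),M'(x))$. The analogous bound holds for two policies in one model.

The learner has finitely many deterministic strategies, and $\mathbb E[\mathrm{ENR}_K-\Gamma C/\sqrt K]$ is bounded over instances. By the minimax theorem, it suffices to prove the bound on average over an arbitrary finitely supported prior on instances, for a learner that knows the prior.

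**Hypotheses.** By the saddle-point property, $\mu^*$ is optimal in $M^*$ and has value $V^*$. Round each distribution in $(\mu^*,M^*)$ to a fixed grid, with total variation error at most $1/(10H^2K)$. Call the result $\theta=(\mu,Q)$. It lies in a set $\Theta$ with $\log|\Theta|\le\Lambda$, for some $1\le\Lambda=O(S^2A\log(HSAK))$.

Let $V$ be the value table of $\mu$ in $Q$, and let $V_Q^{\rm opt}$ be the optimal value table of $Q$. The coupling bound gives, for all $s$ and $k$,
$$V(s)\ge\max\{V^*(s),V_Q^{\rm opt}(s)\}-\frac1K,\qquad \mathbb E_{a\sim\mu(s),\,o\sim M_k(s,a)}[\Delta_V]\ge-\frac1K. \tag{2}$$

For each initial state and each step $h$, draw a pair from the step-$h$ distribution of $\mu$ in $Q$. These draws are independent of everything else given $\theta$, and are used only in the analysis. Their collection $Y$ has entropy at most $S_1H\log(SA)$.

**Constants.** Set $\beta=1/\Lambda$, $\omega=\beta/10$ and $\gamma=\omega/(6HSA)$. Choose an inverse-polynomial $\alpha\le1/3$ with
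$$\frac{6S^2A}{\gamma}\,\alpha\Big(\Lambda+\log\frac1\alpha\Big)\le1.$$
Finally, set
$$\rho=\alpha\gamma,\qquad \xi_0=\frac{\rho^2}{2SA},\qquad \zeta_0=\sqrt{\frac{HS_1}{SAK}}.$$
We may assume
$$4HSA\,\zeta_0\le\beta\xi_0. \tag{3}$$
Otherwise $K$ is polynomially bounded, and the trivial bound $HK$ is absorbed into $\Gamma$. Condition (3) implies $\zeta_0\le\beta\rho$ and $1/K\le\omega$.

### B.2 Construction of the Policy

Fix episode $k$. Let $\mathbb E_k$ denote expectation given the past observations and $s_1^k$. Visitation probabilities are computed from $s_1^k$. For a policy $\pi$, define in order
$$\bar d(x)=\mathbb E_k[d^\pi_{M_k}(x)],\qquad \bar M(x)=\frac{\mathbb E_k[d^\pi_{M_k}(x)M_k(x)]}{\bar d(x)},\qquad f(x)=\mathbb E_k[d^\mu_{\bar M}(x)],$$
$$\xi=\sum_x\bar d(x)\,\mathbb E_k\mathrm{TV}(\bar M(x),Q(x)),\qquad \zeta=\zeta_0\Big(1+\frac{\xi}{\beta\xi_0}\Big).$$
With $f(s)=\sum_af(s,a)$, the learner plays a policy satisfying
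$$\pi(a\mid s)=\frac{f(s,a)+\zeta}{f(s)+A\zeta}. \tag{4}$$

To see that one exists, consider the compact convex set of policies with all entries at least $\zeta_0/(1+A\zeta_0)$. On this set, each $\bar d(x)$ is either everywhere positive or identically zero. In the latter case fix $\bar M(x)$ arbitrarily. The right side of (4) is then a continuous self-map, and Brouwer's theorem applies.

Induction on the step gives $\bar d=d^\pi_{\bar M}$. The trajectory $\tau=(x_h,o_h)_h$ contains $(x,o)$ with posterior probability $\bar d(x)\bar M(o\mid x)$.

The vector $f$ is the visitation vector in $\bar M$ of the policy $f(s,a)/f(s)$. At $s$, this policy is within total variation $A\zeta/(f(s)+A\zeta)$ of $\pi$. The coupling bound gives
$$\sum_x|\bar d(x)-f(x)|\le2HSA\zeta,\qquad\text{and hence}\qquad\sum_x\frac{\bar d(x)}{f(x)+\zeta}\le3HSA. \tag{5}$$

Let $\mathbb E_k^\otimes$ denote expectation when $(\theta,Y)$ and $\tau$ are drawn independently from their conditional marginals. Let $\kappa_k(\theta)$ be the KL divergence of the law of $\tau$ given $\theta$ from its marginal law. Let $I_k(\theta)=\mathbb E_k\kappa_k(\theta)$ and $I_k(Y)$ be the conditional mutual informations with $\tau$. By the chain rule,
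$$\mathbb E\sum_kI_k(\theta)\le\Lambda,\qquad \mathbb E\sum_kI_k(Y)\le S_1H\log(SA). \tag{6}$$

The Donsker–Varadhan inequality, with $e^z\le1+z+z^2$ for $z\le1$, gives the following. For distributions $p,q$ and $\eta>0$ with $\eta F\le1$,
$$\mathbb E_pF-\mathbb E_qF\le\mathrm{KL}(p\|q)/\eta+\eta\,\mathbb E_qF^2. \tag{7}$$

### B.3 Supporting Lemmas

Let $R_k=\mathbb E_k[V^*(s_1^k)-\sum_hr_h]$ and
$$\Phi=\sum_h\frac{d^\mu_{\bar M}(x_h)\,\Delta_V(x_h,o_h)}{f(x_h)+\zeta}.$$

**Lemma 9.** $R_k\le(\mathbb E_k-\mathbb E_k^\otimes)\Phi+5H^2SA\zeta+2H^2/(K\zeta_0)$.

*Proof.* By (4) and (2),
$$\mathbb E_k\Phi=\mathbb E_k\sum_s\frac{d^\pi_{M_k}(s)\,d^\mu_{\bar M}(s)}{f(s)+A\zeta}\ \mathbb E_{a\sim\mu(s),\,o\sim M_k(s,a)}[\Delta_V]\ \ge\ -\frac H{K\zeta_0}.$$

Put $z(x)=\mathbb E_k\big[d^\mu_{\bar M}(x)\,\mathbb E_{o\sim\bar M(x)}\Delta_V\big]$, so that $|z(x)|\le Hf(x)$. By (5),
$$\mathbb E_k^\otimes\Phi=\sum_x\frac{\bar d(x)z(x)}{f(x)+\zeta}\le\sum_xz(x)+3H^2SA\zeta.$$
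Let $\bar r$ be the mean reward in $\bar M$. Telescoping gives $\sum_xz(x)=\langle f,\bar r\rangle-\mathbb E_kV(s_1^k)$. The learner's expected return is $\langle\bar d,\bar r\rangle$, so (2) and (5) give
$$\sum_xz(x)\le-R_k+2HSA\zeta+1/K.$$
Combining the three displays proves the lemma. ∎

Write $\xi_k$ for the value of $\xi$ in episode $k\ge1$.

**Lemma 10.** $\mathbb E\sum_k\xi_k\le\mathbb E[C]+H+H\sqrt{2K\Lambda}$.

*Proof.* Let $O_x=\{o:\bar M(o\mid x)>Q(o\mid x)\}$ and
$$F=\sum_h\big(\mathbb 1\{o_h\in O_{x_h}\}-Q(O_{x_h}\mid x_h)\big)\in[-H,H].$$
Then $\mathbb E_k^\otimes F=\xi_k$, whereas
$$\mathbb E_kF\le\mathbb E_k\sum_h\mathrm{TV}(M_k(x_h),Q(x_h))\le\mathbb E_k\sum_h\mathrm{TV}(\nu^k(s_h),\nu^*(s_h))+\frac HK.$$
By Pinsker's inequality, the two expectations of $F$ differ by at most $H\sqrt{2I_k(\theta)}$. Sum over $k$, and use Cauchy–Schwarz and (6). ∎

The *coordinates* of $\theta$ are the numbers $Q(o\mid x)$ and, for every initial state, the numbers $d^\mu_Q(x)$. A *bin* is the set of hypotheses for which a given coordinate lies in a given interval $[j\gamma,(j+1)\gamma)$. There are at most $6S^2A/\gamma$ bins, and they do not change with time. Call $\theta$ *typical* in episode $k$ if every bin containing it has posterior mass at least $\alpha$.

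**Lemma 11.** $\mathbb E\sum_k\mathbb 1\{\theta\text{ is not typical in episode }k\}\,\kappa_k(\theta)\le1$.

*Proof.* Let $w_k$ be the posterior of $\theta$. Given $\theta$ and the past, the expected increment of $\log w_k(\theta)$ is the divergence of the next observation $(\tau,s_1^{k+1})$. This is at least $\kappa_k(\theta)$.

Fix a bin $G$, and let $T$ be the first episode with $w_T(G)<\alpha$. Since $\log w_{K+1}(\theta)\le0$,
$$\mathbb E\sum_{k\ge T}\mathbb 1\{\theta\in G\}\kappa_k(\theta)\le\mathbb E\Big[\mathbb 1\{T\le K\}\sum_{\theta'\in G}w_T(\theta')\log\frac1{w_T(\theta')}\Big]\le\alpha\Big(\Lambda+\log\frac1\alpha\Big).$$
Sum over the bins and use the choice of $\alpha$. ∎

Call a pair *heavy* if $f(x)\ge\rho$, and *light* otherwise. Let $U$ be the optimal value table of $\bar M$ when choosing a light pair ends the episode with no further reward. This table depends only on the past observations and $s_1^k$. Define
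$$u(x)=d^\mu_Q(x)\,\mathbb 1\{x\text{ heavy}\},\qquad \phi(x,o)=d^\mu_{\bar M}(x)\Delta_V(x,o)-u(x)\Delta_U(x,o).$$

**Lemma 12.** *Suppose $\xi\le\xi_0$. Then $\mathbb E_ku(x)\le2f(x)$ for every $x$. Moreover, for typical $\theta$:*

- *$\mathbb E_{o\sim\bar M(x)}|\phi(x,o)|\le H\beta$ for every $x$;*
- *$|\phi(x,o)|\le H\beta$ for every light $x$ and every $o$.*

*Proof.* Put $t(x)=\mathbb E_k\mathrm{TV}(\bar M(x),Q(x))$. Since $\zeta\le2\zeta_0/\beta$, conditions (3) and (5) give $\sum_xf(x)t(x)\le2\xi_0=\rho^2/(SA)$. In particular $t(x)\le\rho$ for heavy $x$.

By the coupling bound, for every $x$,
$$\mathbb E_k|d^\mu_Q(x)-d^\mu_{\bar M}(x)|\le\sum_y\min\{f(y),t(y)\}\le\sum_y\sqrt{f(y)t(y)}\le\rho.$$
Thus $\mathbb E_kd^\mu_Q(x)\le f(x)+\rho$, which proves the first claim.

*Visitation probabilities.* Fix a typical $\theta$. Suppose a coordinate $z$ satisfies $\mathbb E_k|z-z_0|\le2\rho$ for a constant $z_0$. Restricting this expectation to the bin of $\theta$ gives $\alpha(|z(\theta)-z_0|-\gamma)\le2\rho$, that is, $|z(\theta)-z_0|\le3\gamma$. Hence
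$$\mathrm{TV}(Q(x),\bar M(x))\le3S\gamma\ \text{ for heavy }x,\qquad d^\mu_Q(x)\le3\gamma\ \text{ for light }x.$$
The trajectory laws of $\mu$ in $Q$ and in $\bar M$ are therefore within $3HS\gamma+3SA\gamma\le\omega$. It follows that $|d^\mu_{\bar M}(x)-u(x)|\le2\omega$ for all $x$. For light $x$ we have $u(x)=0$, so $|\phi|\le2H\omega\le H\beta$.

*Values.* When episodes are stopped at light pairs, the values of any policy in $Q$ and in $\bar M$ differ by at most $H\omega$. Stopping can only lower a value. By (2), this gives $U\le V+2H\omega$.

Let $q(s)$ be the probability that $\mu$, started at $s$ in $Q$, chooses a light pair. Then $V(s)\le U(s)+H\omega+Hq(s)$. Under $\mu$ in $Q$, the mean of $q(s_h)$ is at most $3SA\gamma\le\omega$. So the mean of $|V-U|(s_h)$ is at most $3H\omega$ in $Q$, and at most $4H\omega$ in $\bar M$.

Finally, write $\phi=d^\mu_{\bar M}\,(\Delta_V-\Delta_U)+(d^\mu_{\bar M}-u)\,\Delta_U$. This gives $\mathbb E_{o\sim\bar M(x)}|\phi|\le8H\omega+2H\omega=H\beta$. ∎

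### B.4 Proof of Theorem 5

Let $\eta=\zeta_0/(2H^2)$. We bound $(\mathbb E_k-\mathbb E_k^\otimes)\Phi$ in two cases. All second moments below use $(\sum_ha_h)^2\le H\sum_ha_h^2$ and (5).

**Case 1: $\xi>\xi_0$.** Here $\zeta\ge\zeta_0/\beta$. Therefore $|\Phi|\le H^2/\zeta\le\beta/\eta$, and $\mathbb E_k^\otimes\Phi^2\le3H^4SA$. Apply (7) with parameter $\eta/\beta$:
$$(\mathbb E_k-\mathbb E_k^\otimes)\Phi\le\beta I_k(\theta)/\eta+2H^2SA\zeta.$$

**Case 2: $\xi\le\xi_0$.** Write $\Phi=\Phi_0+\Phi_1$, where
$$\Phi_0=\sum_h\frac{u(x_h)\Delta_U(x_h,o_h)}{f(x_h)+\zeta},\qquad\Phi_1=\sum_h\frac{\phi(x_h,o_h)}{f(x_h)+\zeta}.$$

*Bounding $\Phi_0$.* Let $Y_h$ be the sampled pair for step $h$ and initial state $s_1^k$. Form $\Psi$ from $\Phi_0$ by replacing $u(x_h)$ with $\mathbb 1\{Y_h=x_h,\ x_h\text{ heavy}\}$. Then $\Psi$ and $\Phi_0$ have equal means under both $\mathbb E_k$ and $\mathbb E_k^\otimes$. Given the past, $\Psi$ is a function of $(Y,\tau)$ alone.

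We have $|\Psi|\le1/\eta$, and Lemma 12 gives $\mathbb E_k^\otimes\Psi^2\le6H^4SA$. By (7),
$$(\mathbb E_k-\mathbb E_k^\otimes)\Phi_0\le I_k(Y)/\eta+3H^2SA\zeta_0.$$

*Bounding $\Phi_1$.* Let $\lambda(\theta)=\beta$ for typical $\theta$, and $\lambda(\theta)=1$ otherwise. We always have $|\phi|\le H(d^\mu_{\bar M}+u)\le2H$. Together with Lemma 12, this gives
$$|\Phi_1|\le\frac{\lambda(\theta)}\eta,\qquad \mathbb E_{o\sim\bar M(x)}\phi^2\le2H^2\lambda(\theta)\big(d^\mu_{\bar M}(x)+u(x)\big).$$
For typical $\theta$, the first bound holds because a light pair contributes at most $H\beta/\zeta_0$, and a heavy pair at most $2H/\rho\le2H\beta/\zeta_0$.

Apply (7) separately for each $\theta$, with parameter $\eta/\lambda(\theta)$, and average over $\theta$. Since $\mathbb E_k[d^\mu_{\bar M}+u]\le3f$,
$$(\mathbb E_k-\mathbb E_k^\otimes)\Phi_1\le\mathbb E_k[\lambda(\theta)\kappa_k(\theta)]/\eta+9H^2SA\zeta_0.$$

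**Putting together.** In both cases, Lemma 9 gives
$$R_k\le\frac{2H^2}{\zeta_0}\Big(I_k(Y)+\beta I_k(\theta)+\mathbb E_k\big[\mathbb 1\{\theta\text{ not typical}\}\kappa_k(\theta)\big]+\frac1K\Big)+17H^2SA\zeta.$$
Sum over $k$, using (6), Lemmas 10 and 11, and the definition of $\zeta$:
$$\mathbb E[\mathrm{ENR}_K]\le\frac{2H^2}{\zeta_0}\big(S_1H\log(SA)+3\big)+17H^2SA\zeta_0\Big(K+\frac{\mathbb E[C]+H+H\sqrt{2K\Lambda}}{\beta\xi_0}\Big).$$
Substitute $\zeta_0=\sqrt{HS_1/(SAK)}$. Both $\Lambda$ and $1/(\beta\xi_0)$ are polynomial in $S,A,H$ and $\log K$, and neither depends on the prior. This is the claimed bound for every finitely supported prior, and the reduction in Appendix B.1 completes the proof. ∎
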